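# Linear GwAC: One Number per Node Simulates Every GNN

Claude

*Autonomous unpublished manuscript*

## Abstract

Faber and Wattenhofer proved that GNNs with Asynchronous Communication (GwAC) can simulate the synchronous GNN GIN. Their simulator is a hand-built protocol with gates, case distinctions, and $2d+4$ state entries. Their experiments use a much simpler model, with linear functions and no gates, which that theorem does not cover. We prove that this linear model is already universal. Fix any countable set of node features. For almost all weights, the scalar state of any single node determines the entire connected input graph up to isomorphism. One linear model, followed by a node-wise readout, therefore simulates every synchronous GNN on graphs of all sizes. It needs no identifiers, degrees, or random delays. The model processes $\Delta^{O(R)}$ messages, where $\Delta$ is the maximum degree and $R$ is the eccentricity of the start node. Without gates, this exponent is optimal up to a constant factor. With a master node, polynomially many messages suffice. For unrestricted $d$-dimensional real features on $n$ nodes, we show that the optimal width is $\Theta(nd)$.

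## 1 Introduction

Most Graph Neural Networks (GNNs) work in synchronous rounds, in which each node aggregates the messages of its neighbors. Such networks are no more expressive than the 1-Weisfeiler-Lehman (1-WL) test [19, 23]. Faber and Wattenhofer [11] proposed GwAC as an alternative. Here, messages wait in a list, and nodes handle them one at a time.

The main theorem of [11] states that every GIN can be simulated by a GwAC model, so GwAC is at least as expressive as 1-WL. The simulator encodes a synchronizer [5] through gates and case distinctions. A second construction solves graph isomorphism, using random delays and width $O((n/2)!\,n^2)$. However, the model that solves the expressiveness benchmarks in [11], called GwAC-S, uses only linear projections and has neither gates nor random delays.

In the synchronous setting, linearity is a severe restriction. The center of a three-node path cannot even tell leaf features $\{0,2\}$ from $\{1,1\}$. We show that the asynchronous setting behaves differently. A linear update weighs each message by its time of arrival, so it records how different streams of messages interleave. This interleaving determines the graph. Our contributions are the following:

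- We strengthen the simulation theorem of [11]. On countable feature sets, almost every linear model without gates simulates all synchronous GNNs at once, up to a node-wise readout. States of width 1 and messages of width 2 suffice (Theorem 1).
- We show that the same model separates all non-isomorphic connected graphs with at least three nodes. This holds for every start node and every order of the adjacency lists (Corollary 2).
- We determine the width that linear models need for unrestricted real features. It lies between $nd$ and $2nd+1$ (Theorem 2).
- We show that the message bound $\Delta^{O(R)}$ has the optimal order of exponent for models without gates. With a master node, both the number of messages and the bit length of the states become polynomial.

## 2 Related Work

The closest work is GwAC [11] and its predecessor [10]. Both obtain universality only through random delays, and [10] expects that constant delays cannot separate all graphs. Flood and Echo Nets [17] also start from one node, simulate synchronous GNNs, and exceed 1-WL. To our knowledge, no expressiveness guarantee was known for linear GwAC. Our result and proof relate to four further lines of work.

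**Universal GNNs.** Synchronous GNNs become universal with unique identifiers [16] or random features [1]. Rosenbluth and Grohe [21] prove universality for recurrent GNNs with random features, uniformly over connected graphs of all sizes. Marking a start node is not enough, since the resulting subgraph GNNs are bounded by 3-WL [12]. Our model has only a start node.

**Small Width.** Amir et al. [3] and Bravo et al. [6] show that scalar states reach 1-WL if the activation is analytic and not a polynomial. Kojelis and Lutz [15] study this question for rational weights. We use the same standard step as [3, 6] to pass from one separating choice of weights to almost all choices. Our scalar states reach graph isomorphism, and they do so without an activation.

**Linear Recurrences.** Orvieto et al. [20] show that a linear recurrence can store a sequence, so that all nonlinear work can be left to a readout. Ding et al. [8] apply this idea to graphs, and the graph state space model of Huang et al. [13] lies between 1-WL and 3-WL. We adopt the same division of work. Our task is to prove that the stored information identifies the graph.

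**Walks and Substitutions.** Micali and Zhu [18] reconstruct graphs from walks that reveal which of their positions are the same node. Our nodes do not receive this information. Instead, we use that the sequence of receivers is generated by a substitution. The proof of Lemma 2 adapts the prefix decomposition of Dumont and Thomas [9] and the link between balanced letter counts and eigenvalues studied by Adamczewski [2]. The block structure in the proof of Lemma 4 is a special case of the structure of graphs that 1-WL identifies [4, 14]. We prove the versions that we need.

## 3 Linear GwAC

Unless stated otherwise, graphs are finite, simple, undirected, and connected, with at least three nodes. Node $v$ has features $X_v\in\mathbb R^d$ and an adjacency list $NB(v)$, whose order is arbitrary but fixed. Algorithm 1 is the chronological model of [11, Algorithm 2], with one start node $r$ and without the gate.

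**Algorithm 1:** GwAC without gates.

```
1  h_v = INIT(X_v) for every node v
2  queue = [(r, m_0)]
3  repeat M times
4      remove the first pair (v, m) from queue
5      h_v = UPDATE(h_v, m)
6      m'  = MESSAGE(h_v, m)
7      foreach w in NB(v) do append (w, m') to queue
```

A *linear model of widths $(p,q)$* has states in $\mathbb R^p$, messages in $\mathbb R^q$, and affine functions `INIT`, `UPDATE`, and `MESSAGE`. Their coefficients are the *weights*. The initial message $m_0$ is any fixed nonzero vector. Nodes do not see their adjacency lists or the sender of a message.

A *run* consists of a graph with features and adjacency lists, a start node $r$, and the number $M$. Let $\Delta$ be the maximum degree, and let $\mathrm{ecc}(r)$ be the largest distance from $r$. We call the run *long* if
$$M\ge \Delta^{200\,\mathrm{ecc}(r)}.$$
We read the final state at an arbitrary node $v$, the *observer*. Two runs with observers are *isomorphic* if some graph isomorphism preserves the features, the start node, and the observer. It need not preserve the order of the lists, and the values of $M$ may differ.

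### 3.1 Linear Asynchronous versus Synchronous

The states of a linear model are affine in the features, so they cannot equal the embeddings of a general nonlinear GNN. We therefore allow one readout after all communication has ended.

**Definition 1 (Simulation)** *Let $\mathcal S$ be a synchronous GNN with node embeddings $z_v^0,\dots,z_v^L$. A linear model simulates $\mathcal S$ on a set of runs if one function $\varphi$ satisfies $\varphi(h_v)=(z_v^0,\dots,z_v^L)$ for all these runs and all their nodes $v$.*

The core of the proof concerns a special linear model. Let $Y_u=(1,[u=r],X_u)$ be the features of $u$, extended by a constant and a start mark. The *scalar model* has weights $a,b,f\in\mathbb R$ and $\theta\in\mathbb R^{d+2}$. It starts with states $h_u=\langle\theta,Y_u\rangle$ and initial message $0$, and it uses
$$\texttt{UPDATE}(h,m)=ah+bm,\qquad \texttt{MESSAGE}(h,m)=h+fm. \tag{1}$$

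The start mark is not an additional input. For $p\ge1$ and $q\ge2$, choose a basis of $\mathbb R^q$ whose second vector is $m_0$. Run (1) in the first coordinates, and set all other coordinates of states and outgoing messages to zero. The second message coordinate is then $1$ for the initial message and $0$ afterward. Let `UPDATE` add this coordinate to the state with coefficient $a\theta_2$. This has exactly the effect of the start mark. Thus the scalar model is a choice of weights for any widths $p\ge1$ and $q\ge2$.

Each queue entry is caused by a chain of messages along a walk from $r$, and each such walk causes exactly one entry. We call the walks from $r$ *events*. The queue orders them by length, and then lexicographically by the adjacency lists. We use the following notation:

- An event is *at* its last node. It is *closed* if it is at $r$.
- $|P|$ is the length of $P$, and $P[i]$ is its prefix of length $i$. For $P$ at $u$, we write $Y(P)=Y_u$.
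- The vector $c(P)\in\mathbb Z^V$ counts, for each node, the events at that node strictly before $P$.
- The *rank* of an event $P$ at $u$ is $\rho(P)=c(P)_u+1$.
- $A$ is the adjacency matrix, and $e_u$ is the unit vector of $u$.
- $\mathrm{dist}(u)$ is the distance from $r$ to $u$. An integer $t$ is *admissible for $u$* if the graph is not bipartite or $t\equiv\mathrm{dist}(u)\pmod 2$.

We will compare two long runs. Let $R$ be the larger eccentricity of their start nodes, and set
$$J=30R,\quad I=J+4R+2,\quad s_0=2I+6R+4,\quad T_0=s_0+I,\quad T=T_0+I+R+1.$$
In particular, $T=143R+13$.

**Definition 2 (Log)** *The log of observer $v$ consists of $Y_v$ and one list for each $t\in\{T_0,\dots,T\}$. This list has one entry for each event $W$ at $v$ of length $t$, in queue order. The entry is the sequence of pairs $(\rho(W[i]),Y(W[i]))$ for the positions $i=0,\dots,I$.*

**Lemma 1** *Suppose the observers of two long runs of the scalar model have the same final state, as a polynomial in the weights. Then they have the same log.*

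The proof is in Appendix B.1. The difficulty is that the single weight $a$ measures both the ranks along a walk and the arrival time at $v$. Only their differences appear in the state. We separate the two because a short event has far more descendants at $v$ than its rank.

The log contains no node names. We next define substitutes that can be computed from ranks.

**Definition 3 (Color and Type)** *Let $K(u)$ be the set of numbers in $\{4R+1,4R+2\}$ that are admissible for $u$. The color of $u$ consists of the bit $[u=r]$ and the set of triples*
$$\big(k,\ \rho(Z),\ (A^kc(Z))_u\big),\qquad k\in K(u),\quad Z\text{ closed},\quad |Z|\le J.$$
*The type of $u$ is its color together with $Y_u$.*

Colors need not be unique. However, nodes of the same color are nearly interchangeable.

**Lemma 2** *Let $u\ne u'$ have the same color. Then one of the following holds.*

1. *The nodes are twins: $Ae_u=Ae_{u'}$.*
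2. *There are distinct nodes $y,y'$ of a common color with $A(e_u-e_{u'})=e_y-e_{y'}$ and $A(e_y-e_{y'})=e_u-e_{u'}$.*

We prove this in Appendix B.2. Equal colors force the message counts of $u$ and $u'$ to stay close to each other. Outside the two listed cases, the gap between these counts would grow exponentially.

**Lemma 3** *The log of $v$ determines which types occur. For all types $\tau,\tau'$, it also determines*

- *the number $n(\tau)$ of nodes of type $\tau$,*
- *the number $m(\tau,\tau')$ of ordered pairs of adjacent nodes with types $\tau,\tau'$, and*
- *the sums $g_s(\tau)=\sum_{u\text{ of type }\tau}(A^s)_{uv}$ for $s\in\{T_0,T_0+1\}$.*

Appendix B.3 contains the proof. We recover colors by putting a closed walk in front of an event and measuring how the ranks change. The numbers then follow by counting entries.

**Lemma 4** *Two runs with observers that agree on $Y_v$ and on the numbers in Lemma 3 are isomorphic.*

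Appendix B.4 derives this from Lemma 2. Together, Lemmas 1, 3, and 4 give the following statement for arbitrary real features.

**Corollary 1** *If two long runs with observers are not isomorphic, their final states in the scalar model are different polynomials in the weights.*

**Theorem 1 (Linear Simulation)** *Let $\mathcal X\subseteq\mathbb R^d$ be countable, and let $p\ge1$ and $q\ge2$. For Lebesgue-almost all weights, the linear model of widths $(p,q)$ has the following properties on the set of all long runs with features in $\mathcal X$.*

1. *Two runs whose observers have equal final states are isomorphic.*
2. *Every isomorphism-invariant function of $(G,X,r,v)$ is a function of $h_v$ alone. In particular, the model simulates every synchronous GNN.*

**Proof.** Fix two non-isomorphic long runs with observers. The difference of their first state coordinates is a polynomial in the weights. By Corollary 1, this polynomial is nonzero on the weights that implement the scalar model. Its zero set therefore has measure zero. Up to renaming nodes, there are countably many pairs of runs, so the union of these zero sets also has measure zero. All weights outside this union satisfy the first claim.

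For the second claim, define the readout at an attained state as the function value of any run and observer that attain it. This is well defined by the first claim. The embeddings of a synchronous GNN are isomorphism invariant. ∎

### 3.2 Further Simulation Scenarios

**Other Aggregations.** The weights in Theorem 1 do not depend on the simulated GNN, and neither does $M$. The theorem covers every depth, embedding size, and permutation-invariant aggregation. This includes GAT, which the construction in [11] excludes. It also covers invariant higher-order GNNs.

**Disconnected Graphs.** As in [11, Appendix B], we can add a master node that is adjacent to all $n\ge2$ nodes. We give it a fixed feature and start from it. Then $\Delta=n$ and $\mathrm{ecc}(r)=1$, so $M=n^{200}$ messages suffice. The isomorphism in Theorem 1 preserves the master node, so it restricts to the original graphs.

**Finite Precision.** Consider graphs with at most $n$ nodes and features in $\{0,1\}^d$. Add a master node and set $M=n^{200}$. There are $2^{O(n^2\log n+nd)}$ runs with observers, and their scalar states are polynomials of degree at most $M+1$. A nonzero polynomial of this degree vanishes with probability at most $(M+1)/Q$ when its variables are independent and uniform in $\{1,\dots,Q\}$ [22]. By a union bound, most choices of integer weights with $O(n^2\log n+nd)$ bits separate all non-isomorphic pairs. All states and messages are then integers with $\mathrm{poly}(n,d)$ bits.

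## 4 Expressiveness

The simulation in [11] implies that GwAC reaches 1-WL. Theorem 1 implies that linear GwAC reaches graph isomorphism.

**Corollary 2 (Graph Isomorphism)** *In the setting of Theorem 1, no final state occurs in long runs on two non-isomorphic graphs, regardless of start nodes and adjacency lists.*

Since no fixed level of the WL hierarchy separates all connected graphs [7], linear GwAC is stronger than every level. Figure 2b of [11] shows graphs for which the choice of start node is said to matter. With chronological delivery and a long run, every start node works.

A scalar affine function cannot separate all real feature matrices, so Theorem 1 needs a restriction on the features. We can remove the restriction by increasing the width.

**Theorem 2 (Real Features)** *Let $n\ge3$ and $d\ge1$. Consider all runs with at most $n$ nodes, arbitrary features in $\mathbb R^d$, and $M=\Delta^{200\,\mathrm{ecc}(r)}$.*

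1. *Some linear model of widths $(2nd+1,\,2nd+2)$ has both properties of Theorem 1 on these runs. Every continuous synchronous GNN has a continuous readout.*
2. *No linear model with $p<nd$ simulates all one-layer GINs on these runs. This remains true for any other number of messages that does not depend on the features.*

The proof is in Appendix C. The upper bound runs several scalar models in parallel, and the lower bound is a dimension argument on a star.

## 5 Runtime Analysis

A linear model performs one update per processed message. Theorem 1 thus needs $\Delta^{O(R)}$ updates for $R=\mathrm{ecc}(r)$. This is polynomial whenever $R=O(\log_\Delta n)$, for example on graphs of bounded diameter or on bounded-degree expanders. Without gates or additional edges, the exponential dependence cannot be avoided.

**Lemma 5** *Let $r$ have degree $\Delta$ and eccentricity $R$. For any functions in Algorithm 1, linear or not, the state of $r$ can depend on features at distance $R$ only if $M>\Delta^{\lfloor(R-1)/2\rfloor}$.*

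**Proof.** Making $\lfloor(R-1)/2\rfloor$ round trips from $r$ to a neighbor gives $\Delta^{\lfloor(R-1)/2\rfloor}$ events of length less than $R$. All of them precede the first event at a node of distance $R$. ∎

In particular, this lower bound already applies to simulating an $R$-layer GIN.

## 6 Conclusion, Limitations, and Future Work

We showed that GwAC does not need a designed protocol to match synchronous GNNs. Linear updates in chronological order already store the whole graph in every node, for almost all weights.

Our simulation does not improve on [11] in every resource. Their gated simulator sends $O(L)$ messages per edge for $L$ layers and needs no separate readout. Ours needs many more messages, and we give no efficiency bound for the readout. Our proof also depends on chronological delivery and fixed adjacency lists. We did not optimize the constant 200, and our bound is far above the message budgets used in the experiments of [11]. It remains open what linear GwAC can separate with such small budgets, and whether messages of width 1 suffice without a start mark.

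## A Basic Facts about Events

The following facts hold for every $R\ge\mathrm{ecc}(r)$.

**Fact 1.** *Every walk between $r$ and $u$ has a length that is admissible for $u$. Every admissible length $t\ge3R$ occurs.*

**Proof.** In a bipartite graph, the first claim follows from parity. For the second, pad a shortest path with round trips along an edge. In a non-bipartite graph, some edge joins two nodes at equal distance from $r$. This gives an odd closed walk at $r$ of length at most $2R+1$. Hence $u$ is reached by walks of both parities with length at most $3R+1$. The one with the parity of $t$ has length at most $t$, and we pad it. ∎

**Fact 2.** *Every node $u$ satisfies $(A^4)_{uu}=\|A^2e_u\|_2^2\ge2$. There are fewer than $\Delta^{t+1}$ events of length at most $t$.*

**Proof.** The graph is connected with at least three nodes. So $u$ or one of its neighbors has degree at least 2, and at least two walks of length 2 start at $u$. Since $A^2e_u$ is an integer vector, the first claim follows. The second follows from $\Delta\ge2$ and $\sum_{i\le t}\Delta^i<\Delta^{t+1}$. ∎

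A *child* of an event extends it by one step. Define the affine map $\Phi(x)=e_r+Ax$.

**Fact 3.** *A child $P'$ of $P$ satisfies $c(P')=\Phi(c(P))+\sigma$. Here $\sigma\in\{0,1\}^V$ depends only on the last two nodes of $P'$, and $\sigma=0$ for the first child.*

**Proof.** The events before $P'$ are the initial event, the children of all events before $P$, and the earlier children of $P$. They contribute $e_r$, $Ac(P)$, and $\sigma$, respectively. ∎

**Fact 4.** *Let $Z$ be closed, let $P$ be an event at $u$, and let $ZP$ be their concatenation. Then $\rho(ZP)-\rho(P)=(A^{|P|}c(Z))_u$.*

**Proof.** We show $c(ZP)-c(P)=A^{|P|}c(Z)$ by induction on $|P|$. For $|P|=0$, we have $c(P)=0$. In the induction step, apply Fact 3 to both walks. The two vectors $\sigma$ are equal and cancel. ∎

## B Simulation Proofs

### B.1 Proof for Lemma 1

Let $W_1<\dots<W_N$ be the processed events at $v$. For $s\le|W|$, write $W^{-s}=W[|W|-s]$.

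**Step 1: Coefficients.** For $b=0$, event $P$ leaves its node in state $a^{\rho(P)}\langle\theta,Y(P)\rangle$. By induction on $|W|$, the message received in event $W$ is then
$$\sum_{s=1}^{|W|}f^{s-1}a^{\rho(W^{-s})}\langle\theta,Y(W^{-s})\rangle .$$
For general $b$, the message received in $W_j$ enters the final state of $v$ with the factor $ba^{N-j}$. Hence, modulo $b^2$,
$$h_v\equiv a^N\langle\theta,Y_v\rangle+b\,a^N\sum_{s\ge1}f^{s-1}\langle\theta,F_s(1/a)\rangle,$$
where
$$F_s(z)=\sum_{j\le N,\ |W_j|\ge s}z^{\,j-\rho(W_j^{-s})}\;Y(W_j^{-s}).$$
The first coordinate of $Y_v$ is 1. So the two runs have the same $N$, the same $Y_v$, and the same $F_s$ for every $s$.

For fixed $s$, call $j-\rho(W_j^{-s})$ the *exponent* of index $j$, and call $(\rho(W_j^{-s}),Y(W_j^{-s}))$ its *label*. The first coordinate of $F_s$ counts the indices with each exponent.

**Step 2: Both runs are deep enough.** Take a run with $\mathrm{ecc}(r)=R$. Since $T+5\le200R$, Fact 2 shows that it processes all events of length at most $T+4$. These include an event at $v$ of length $T+3$ or $T+4$, so $F_{T+3}\ne0$. Therefore the other run also processes an event of length at least $T+3$. Both runs thus process all events of length at most $T+2$.

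**Step 3: Blocks.** Fix $s$ with $s_0\le s\le T+1$. The map $W\mapsto W^{-s}$ is nondecreasing in queue order. So the indices $j$ with the same event $P=W_j^{-s}$ form an interval, which we call the *block* of $P$. Its rank is $\rho(P)$. If $P$ is at $u$, the block has $(A^s)_{uv}$ indices, unless the run ends inside it. We consider only nonempty blocks.

If $P$ has a block, then so does the previous event at the same node. This gives:

(i) The first block has rank 1. Every other block has rank at most one more than the largest earlier rank.

Let $j_s$ be the number of events at $v$ of length less than $s$. The $i$-th block starts at an index of at least $j_s+i$, and by (i) its rank is at most $i$. So the least exponent in $F_s$ is exactly $j_s$. Both runs therefore have the same $j_s$ for all $s_0\le s\le T+1$.

Next, we show:

(ii) If $(A^s)_{uv}>0$, then $(A^s)_{uv}\ge\Delta^{I+2}$.

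Let $x$ have degree $\Delta$, and put $t=s-2\,\mathrm{dist}(x)-2(I+2)-\mathrm{dist}(v)$. Then $t\ge3R$. Moreover, $t$ is admissible for $u$, because in a bipartite graph $s\equiv\mathrm{dist}(u)+\mathrm{dist}(v)\pmod 2$. Walk from $u$ to $r$ in $t$ steps, and continue to $x$ on a shortest path. Make $I+2$ round trips from $x$ to arbitrary neighbors. Then follow shortest paths to $r$ and to $v$. This gives $\Delta^{I+2}$ walks of length $s$.

**Step 4: Labels.** Let $s_0\le s\le T$, and consider the indices $j$ with $s\le|W_j|\le\min(s+I,T)$. By Step 3, they are the same in both runs. We claim that their labels agree.

Suppose not, and let $j^*$ be the first index with different labels. Let $H$ be the largest rank in the labels before $j^*$, or $0$ if there is none. This number is the same in both runs. These ranks belong to events of length at most $I$, so $H<\Delta^{I+1}$ holds in each run, with its own $\Delta$. By (ii), every complete block of either run has at least $H+2$ indices.

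Remove the common terms with $j<j^*$ from $F_s$. The remaining sums are still equal. In each run, number the blocks $1,2,\dots$, starting with the one that contains $j^*$. By (i), block $i$ has rank at most $H+i$.

Blocks 1 and 2 are complete. Indeed, extending the event of block 1 by a round trip gives a later event at the same node. So all $W_j$ in these two blocks have length at most $|W_{j^*}|+2\le T+2$.

In at least one run, $j^*$ starts a block. Otherwise, both labels at $j^*$ would equal the common label at $j^*-1$. Call this the first run, and let $\rho_1$ and $\rho_2$ be the ranks in the label of $j^*$ in the first and second run.

In the first run, every exponent of a block $i\ge2$ is at least
$$j^*+(i-1)(H+2)-(H+i)\ge j^*.$$
Thus only block 1 has exponents below $j^*$, and each of them occurs once. The least exponent is $j^*-\rho_1$, and only index $j^*$ has it.

In the second run, every exponent of a block $i\ge3$ is at least
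$$j^*+1+(i-2)(H+2)-(H+i)\ge j^*.$$
The exponents of block 2 form an interval whose upper end is at least $j^*+(H+2)-(H+2)=j^*$. Suppose this interval contained a number at most $j^*-\rho_2$. Then it would contain $j^*-\rho_2$, which is also the exponent of index $j^*$. An exponent below $j^*$ would occur twice, contradicting the first run. So the least exponent of the second run is $j^*-\rho_2$, and only index $j^*$ has it.

Comparing the least exponents gives $\rho_1=\rho_2$. Comparing their coefficients gives equal vectors $Y(W_{j^*}^{-s})$. This contradicts the choice of $j^*$ and proves the claim.

Finally, let $T_0\le t\le T$. In both runs, list $t$ of the log consists of the indices $j_t<j\le j_{t+1}$. Position $i\le I$ of entry $j$ is the label of $j$ for $s=t-i\ge s_0$. By the claim, the logs are equal. ∎

### B.2 Proof for Lemma 2

Since $u\neq u'$ have the same color, neither is $r$, and the same integers are admissible for both. Put $\delta=e_u-e_{u'}$. Equality of the colors means
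$$\langle A^kc(Z),\delta\rangle=0\qquad\text{for all }k\in K(u)\text{ and all closed }Z\text{ with }|Z|\le J. \tag{2}$$
For Steps 1 to 4, fix $k\in K(u)$ and define
$$\beta=\langle\Phi^k(0),\delta\rangle,\qquad \Gamma=\sum_{i=k}^{k+3R-1}\|A^i\delta\|_1,\qquad \nu_i=\|A^i\delta\|_2^2 .$$

**Step 1: The counts stay close.** Let $P$ be an event and let $t\ge k+3R$. Suppose that $|P|+t$ is admissible for $u$ and that $|P|+t-k\le J$. We claim that
$$\big|\langle\Phi^t(c(P)),\delta\rangle-\beta\big|\le\Gamma. \tag{3}$$

Extend $P$ to $P^*$ by taking the first child $t-k-3R$ times. In a bipartite graph, $|P^*|+3R=|P|+t-k$ is even. So $3R$ is always admissible for the last node of $P^*$. By Fact 1, we can extend $P^*$ by $3R$ steps to a closed event $Z$, and $|Z|\le J$. Fact 3 gives
$$c(Z)=\Phi^{t-k}(c(P))+\sum_{i=0}^{3R-1}A^i\sigma_i,\qquad \sigma_i\in\{0,1\}^V .$$
Apply $\Phi^k$ and take the inner product with $\delta$. Since $\Phi^k(x)=\Phi^k(0)+A^kx$, the left side becomes $\beta$ by (2). Since $A$ is symmetric, the right side becomes
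$$\langle\Phi^t(c(P)),\delta\rangle+\sum_{i=0}^{3R-1}\langle\sigma_i,A^{k+i}\delta\rangle .$$
The last sum has absolute value at most $\Gamma$, which proves (3).

**Step 2: The norms grow slowly.** Let $j=k+3R+6$ and $x\in\{u,u'\}$. By Fact 2, there are at least two events at $x$ of length $\mathrm{dist}(x)+4$. Let $P$ be the first one, and let $P^+$ be the next event in the queue. Then $|P^+|=|P|$ and $c(P^+)=c(P)+e_x$.

The number $|P|+2j$ is admissible for $u$, and $|P|+2j-k\le11R+18\le J$. So (3) applies to $P$ and $P^+$ with $t=2j$. Subtracting gives $|\langle A^{2j}e_x,\delta\rangle|\le2\Gamma$. Using this for both choices of $x$, we obtain
$$\nu_{k+3R+6}=\langle A^{2j}\delta,\delta\rangle\le4\Gamma\le4\sum_{i=k}^{k+3R-1}\nu_i. \tag{4}$$
The last inequality holds because the vectors $A^i\delta$ have integer entries.

**Step 3: Either $A\delta=0$ or $A^2\delta=\delta$.** Suppose neither holds. A symmetric matrix has the same kernel as its positive powers, so all $\nu_i$ are positive integers. By Cauchy-Schwarz,
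$$\nu_i^2=\langle A^{i-1}\delta,A^{i+1}\delta\rangle^2\le\nu_{i-1}\nu_{i+1}.$$
Thus the ratios $\nu_{i+1}/\nu_i$ are nondecreasing. We have $\nu_0=2$, and one of the first three ratios is at least $3/2$:

- If $\nu_1\ge3$, then $\nu_1/\nu_0\ge3/2$.
- If $\nu_1=2$, then $0<\|A^2\delta-\delta\|_2^2=\nu_2-2\nu_1+\nu_0=\nu_2-2$. Hence $\nu_2/\nu_1\ge3/2$.
- If $\nu_1=1$, then $A\delta=\pm e_y$ for some $y$. Fact 2 gives $\nu_3\ge2$. Either $\nu_2\ge2$ and $\nu_2/\nu_1\ge2$, or $\nu_2=1$ and $\nu_3/\nu_2\ge2$.

Therefore $\nu_{i+1}\ge\frac32\nu_i$ for all $i\ge2$. Summing a geometric series bounds the right side of (4) by $8\nu_{k+3R}$. The left side is at least $(3/2)^6\nu_{k+3R}>11\nu_{k+3R}$. This is a contradiction.

If $A\delta=0$, the nodes are twins. From now on, let $A^2\delta=\delta$. Then $\nu_1=\langle A^2\delta,\delta\rangle=2$, so $A\delta$ has exactly two nonzero entries, each $\pm1$. They have opposite signs, because $A$ is nonnegative and $A(A\delta)=\delta$ has entries of both signs. Hence $A\delta=e_y-e_{y'}$ and $A(e_y-e_{y'})=\delta$. It remains to show that $y$ and $y'$ have the same color.

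**Step 4: Neither $y$ nor $y'$ is the start node.** We now have $\Gamma=6R$. Choose $t\in\{k+3R,k+3R+1\}$ admissible for $u$, and let $t'=t+2(12R+1)$. Then $t'-k\le27R+3\le J$. So (3) applies to the initial event with both $t$ and $t'$. Since $\Phi^t(0)=\sum_{i<t}A^ie_r$, subtraction gives
$$\Big|\sum_{i=t}^{t'-1}(A^i\delta)_r\Big|\le12R.$$
The terms with even $i$ equal $\delta_r=0$. The $12R+1$ terms with odd $i$ all equal the integer $(A\delta)_r$. So this integer is zero, and $r\notin\{y,y'\}$.

**Step 5: The triples agree.** Node $y$ is adjacent to $u$, and $y'$ is adjacent to $u'$. Hence $K(y)=K(y')$. Let $k'\in K(y)$, and let $k$ be the other element of $\{4R+1,4R+2\}$. Then $k\in K(u)$. Since $k'+1$ and $k$ have the same parity, $A^{k'+1}\delta=A^k\delta$. For every closed $Z$ with $|Z|\le J$, equation (2) gives
$$\langle A^{k'}c(Z),e_y-e_{y'}\rangle=\langle c(Z),A^{k'+1}\delta\rangle=\langle c(Z),A^k\delta\rangle=0 .$$
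Thus $y$ and $y'$ have the same color. ∎

We record one consequence. By Lemma 2, nodes of the same color have equally many neighbors of each color, so the coloring is *equitable*. Equivalently, $A$ preserves the space of vectors that are constant on color classes. This space contains $e_r$. Therefore the walk counts $(A^te_r)_u$ and the distance $\mathrm{dist}(u)$ depend only on the color of $u$.

### B.3 Proof for Lemma 3

We describe a procedure that uses only the log and $R$.

**Step 1: Closed events.** Every event of length at most $I$ is a prefix of an event at $v$ of length $T_0$ or $T_0+1$. To see this, continue to $v$ in at most $2R$ steps and pad with round trips. The start mark shows which prefixes are closed, and a closed event is identified by its rank. So the log reveals the rank and length of every closed event of length at most $I$.

**Step 2: Concatenation.** Let $Z$ be such a closed event, and let $T_0\le t\le T-|Z|$. In list $t+|Z|$, select the entries that show the start mark and rank $\rho(Z)$ at position $|Z|$. They are exactly the events $ZW$, where $W$ ranges over list $t$. The adjacency lists are fixed, so $W\mapsto ZW$ preserves the order. Given the entry of $W$, we can therefore find the entry of $ZW$.

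**Step 3: Types.** Let $W$ be an entry with $|W|\le T_0+R+1$, and let $u$ be its node at a position $i\le R+1$. Let $k\in\{4R+1,4R+2\}$. The number $k$ is admissible for $u$ exactly when $k-i$ is admissible for $r$. Since $k-i\ge3R$, this holds exactly when a closed event $Q$ of length $k-i$ exists. Step 1 thus determines $K(u)$.

For $k\in K(u)$, take the first such $Q$. The event $(QW)[k]$ is at $u$. For every closed $Z$ with $|Z|\le J$, Fact 4 gives
$$(A^kc(Z))_u=\rho\big((ZQW)[|Z|+k]\big)-\rho\big((QW)[k]\big).$$
We have $|Z|+k\le I$ and $|ZQW|\le|W|+I\le T$. So both ranks appear in the log, and Step 2 locates them. This determines the color of $u$, and hence its type.

**Step 4: Counting.** By Steps 1 and 3, we find every type at some position $i\le R$ in list $T_0$ or $T_0+1$. Let $t_\tau$ be the least position at which type $\tau$ occurs. Let $w_\tau$ be the largest rank that occurs with type $\tau$ at this position.

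By equitability, all nodes of type $\tau$ have distance $t_\tau$ from $r$ and the same number of shortest paths from $r$. The shortest paths are the first events at a node, so this number is $w_\tau\geq 1$. We can now read three counts from the log:

- The number of closed events of length $2t_\tau$ with type $\tau$ at position $t_\tau$ is $w_\tau^2\,n(\tau)$.
- The number of closed events of length $t_\tau+1+t_{\tau'}$ with types $\tau,\tau'$ at positions $t_\tau,t_\tau+1$ is $w_\tau w_{\tau'}\,m(\tau,\tau')$.
- For $s\in\{T_0,T_0+1\}$, the number of entries in list $t_\tau+s$ with type $\tau$ at position $t_\tau$ is $w_\tau\,g_s(\tau)$.

For the first two counts, we use prefixes of entries in lists $T_0$ and $T_0+1$, and count each closed event once by its rank. Step 3 covers all lists and positions involved. Dividing by the known factors gives the required numbers. ∎

### B.4 Proof for Lemma 4

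For color classes $C$ and $D$, let $A[C,D]$ be the corresponding submatrix of $A$. We call it *constant* if all its entries are equal.

**Step 1: Structure.** Suppose all nodes of $C$ are twins. Then every node is adjacent to all of $C$ or to none of it. By equitability, every $A[C,D]$ is constant.

Now suppose $C$ contains two nodes that are not twins. Then it contains no distinct twins at all. Otherwise, since being twins is an equivalence relation, some $u\in C$ would have both a twin $u''\neq u$ and a non-twin $u'$ in $C$. Lemma 2 would give
$$1=\langle e_u-e_{u'},e_u-e_{u''}\rangle=\langle A^2(e_u-e_{u'}),e_u-e_{u''}\rangle=0.$$

Fix $u\in C$. For each $x\in C\setminus\{u\}$, write $A(e_u-e_x)=e_{y(x)}-e_{z(x)}$. Here $y(x)\in NB(u)$ and $z(x)\notin NB(u)$, and these two nodes have the same color. For distinct $x,x'\in C\setminus\{u\}$,
$$\langle A(e_u-e_x),A(e_u-e_{x'})\rangle=\langle e_u-e_x,e_u-e_{x'}\rangle=1.$$
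So any two of the pairs $(y(x),z(x))$ agree in exactly one coordinate. Pairwise intersecting edges of a bipartite graph form a star. Hence either all $y(x)$ are equal and the $z(x)$ are distinct, or all $z(x)$ are equal and the $y(x)$ are distinct.

In the first case, call the common node $y$, and put $U=NB(u)\setminus\{y\}$, $\mu(u)=y$, and $\mu(x)=z(x)$. Then $NB(x)=U\cup\{\mu(x)\}$ with $\mu(x)\notin U$ for all $x\in C$. In the second case, call the common node $z$, and put $U=NB(u)\cup\{z\}$, $\mu(u)=z$, and $\mu(x)=y(x)$. Then $NB(x)=U\setminus\{\mu(x)\}$ with $\mu(x)\in U$ for all $x\in C$.

In both cases, $\mu$ maps $C$ injectively into one color class $D$. Each node of $\mu(C)$ has $1$ or $|C|-1$ neighbors in $C$. Every other node has $0$ or $|C|$. By equitability, $\mu(C)=D$. Thus $A[C,D]$ is a permutation matrix or the complement of one, and all other submatrices $A[C,\cdot]$ are constant.

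We call $D$ the *partner* of $C$. Since $A$ is symmetric, $C$ is also the partner of $D$. If $D=C$, then $C$ induces a perfect matching or a clique.

**Step 2: An isomorphism of the graphs.** Let $G$ and $G'$ be the two graphs. The numbers $n(\tau)$ and $m(\tau,\tau')$ determine the class sizes and the number of ones in each $A[C,D]$. So both graphs have the same constant submatrices and the same partners. We construct a type-preserving bijection $\pi$ from $G$ to $G'$:

- On a class without a partner, or a class that induces a clique, take any type-preserving bijection.
- On a class that induces a perfect matching, the numbers $m$ give the number of edges with each unordered pair of types. Map the edges to each other accordingly.
- Between distinct partners $C$ and $D$, consider the edges if $A[C,D]$ has $|C|$ ones, and the non-edges otherwise. They form a perfect matching. The number of its pairs with types $(\tau,\tau')$ is $m(\tau,\tau')$ or $n(\tau)n(\tau')-m(\tau,\tau')$, respectively. Map the pairs to each other accordingly.

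Each class has at most one partner, so these choices do not conflict. The map $\pi$ preserves the non-constant submatrices by construction, and the constant ones automatically. It is therefore an isomorphism. Since it preserves types, it preserves the features and the start node.

**Step 3: The observer.** Let $v'$ be the observer in $G'$, and let $u=\pi^{-1}(v')$. Then $Y_u=Y_v$. We may assume $u\ne v$. It suffices to find an automorphism of $G$ that preserves $Y$ and maps $v$ to $u$.

Put $\delta=e_v-e_u$, and let $\mathbf 1_\tau$ be the indicator vector of type $\tau$. Equality of the sums $g_s$ gives
$$\langle A^s\delta,\mathbf 1_\tau\rangle=0\qquad\text{for all types }\tau\text{ and }s\in\{T_0,T_0+1\}. \tag{5}$$
Let $\Pi$ be the orthogonal projection onto the vectors that are constant on color classes. The symmetric matrix $A$ preserves this space, so it commutes with $\Pi$. By (5), $A^{T_0}\Pi\delta=0$, and therefore $A\Pi\delta=0$. If $C$ and $C'$ are the classes of $v$ and $u$, this says
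$$A\mathbf 1_C/|C|=A\mathbf 1_{C'}/|C'|.$$

If $C$ has no partner, the left side is the $0/1$ vector $Ae_v$. If $C$ has a partner, the left side has non-integer entries exactly on that partner. The same holds for $C'$. So either $u$ and $v$ are twins, or $C$ and $C'$ have the same partner.

If $u$ and $v$ are twins, exchanging them is the required automorphism. Otherwise $C=C'$, and Lemma 2 gives $A\delta=\delta'$ and $A\delta'=\delta$ with $\delta'=e_y-e_{y'}$. Equation (5) for the odd value of $s$ shows that $y$ and $y'$ have the same type. There are two cases.

- If $u$ and $v$ are adjacent, then $y=u$ and $y'=v$, so $A\delta=-\delta$. The exchange of $u$ and $v$ has matrix $\mathrm{Id}-\delta\delta^\top$, which commutes with $A$.
- If they are not adjacent, then $u,v,y,y'$ are distinct. Exchanging $u$ with $v$ and $y$ with $y'$ has matrix $\mathrm{Id}-\delta\delta^\top-\delta'\delta'^\top$, which also commutes with $A$.

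In both cases, we obtain an automorphism that preserves $Y$ and maps $v$ to $u$. ∎

## C Proof for Theorem 2

**Upper bound.** Apart from the features, there are finitely many runs with observers, up to renaming nodes. Fix two of them, and treat their features $X$ and $X'$ as variables. For weights $\omega=(a,b,f,\theta)$, let $D_\omega(X,X')$ be the difference of the two scalar states. This is an affine function of at most $2nd$ variables, whose coefficients are polynomials in $\omega$. So the span $E$ of all $D_\omega$ has dimension at most $p=2nd+1$.

For a proper subspace $E'$ of $E$, the weights with $D_\omega\in E'$ lie in the zero set of a nonzero polynomial. Draw $\omega_1,\dots,\omega_p$ independently from a standard Gaussian. Almost surely, each $D_{\omega_i}$ enlarges the span of the previous ones until this span equals $E$. Fix weights for which this holds for all of the finitely many pairs.

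Run these $p$ scalar models in parallel. They share one additional message coordinate for the initial message, so the widths are $(p,p+1)$. Suppose two observers have equal states. Then $D_{\omega_i}(X,X')=0$ for all $i$, and hence $D_\omega(X,X')=0$ for all $\omega$. By Corollary 1, the runs are isomorphic. The readouts now exist as in Theorem 1.

Let the simulated GNN be continuous. For each run and observer, the map $X\mapsto h_v$ is affine. Its image is a closed affine subspace, on which the map has an affine right inverse. On this subspace, the readout is the GNN composed with that inverse, so it is continuous. The readout is therefore continuous on the finite union of these closed subspaces. By the Tietze extension theorem, it extends continuously to $\mathbb R^p$.

**Lower bound.** Fix a run on a star with $n$ nodes, and let the observer $v$ be the center. If $p<nd$, the affine map $X\mapsto h_v$ is constant on a line. This line contains two points $X$ and $X'$ that are not related by any of the finitely many permutations of the leaves.

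If $X_v\ne X'_v$, the initial GIN embeddings of $v$ differ. Otherwise, some feature vector $\xi$ occurs on different numbers of leaves in $X$ and $X'$. Choose an MLP as the GIN message function whose first output is $1$ at $\xi$ and $0$ at all other features of $X$ and $X'$. With the identity as update function, the first-layer embeddings of $v$ differ. In both cases, the linear model has the same state $h_v$ for $X$ and $X'$, so no readout exists. ∎
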